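# When Do the Experts Lead? Global Convergence and Role Reversal of EM for Softmax Mixtures of Two Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation-Maximization (EM) is the classical training algorithm for Mixture-of-Experts (MoE) models. It converges from a random start for mixtures of two Gaussians and of two linear regressions. When a softmax router is trained jointly with the experts, however, only local guarantees are known. This paper studies two linear experts on Gaussian inputs, with signal-to-noise ratio $\beta$ and router norm $\rho$. We prove that joint EM converges globally whenever $\beta\ge C(\rho+\rho^3)$, at any angle between router and experts. On a finite sample it reaches error $\tilde O(\sqrt{d/n})$ in logarithmically many steps, without sample splitting. We also prove that global convergence can fail when $\beta\le c\min\{1,\rho\}$: router and experts exchange roles, with probability approaching one half. For routers of bounded norm, the two results determine the threshold up to a constant factor.

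## 1 INTRODUCTION

A Mixture-of-Experts model uses a router to decide which of several predictors is responsible for an input (Jacobs et al., 1991). Since the responsible expert is not observed, Jordan and Jacobs (1994) proposed to train the model by EM. Each step computes the posterior over the experts, and then refits both the experts and the router to it.

Without a router, the two-component case is well understood. Randomly initialized EM recovers a balanced mixture of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017) and of two symmetric linear regressions (Kwon et al., 2019), at every signal-to-noise ratio (SNR). Neither population likelihood has a spurious local maximum.

Whether this extends to the softmax MoE has remained open, even with two linear experts. The guarantees of Jordan and Xu (1995) and Fruytier et al. (2025) for reaching the true parameters are local. Makkuva et al. (2019) obtain a global guarantee by giving up joint training, and they require the router to be orthogonal to the experts.

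Our starting point is a mechanism found by Liao and Kyrillidis (2025) in a different setting, namely gradient flow on the squared loss with cubic Hermite experts. There, the experts amplify their small initial alignment with the teacher without help from the router, and the router follows them. We ask when the experts lead in this sense under EM, and what happens when they do not.

**Contributions.** We show that the experts lead once the SNR exceeds a constant multiple of $\rho+\rho^3$. This gives, to our knowledge, the first global convergence guarantee for joint EM on a softmax MoE with unclustered inputs (Theorem 1). The experts need not be symmetric, and no orthogonality is assumed. Conversely, when the SNR is below a constant multiple of $\min\{1,\rho\}$, the router can lock onto the direction of the teacher's experts forever (Theorem 2). Lastly, we exhibit a spurious local maximum of the likelihood, which at low SNR appears at $\rho=\beta/2$ (Theorem 3).

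**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{L^k}$ for the $L^k$ norm of a random variable. The letters $c,C$ denote positive absolute constants that may change between lines. A superscript $+$ marks the next EM iterate. With $x\sim\mathcal N(0,I_d)$ and $g\sim\mathcal N(0,1)$, we define
$$m(v)=\mathbb E[\tanh(v^\top x)x],\qquad H(v)=\mathbb E[\operatorname{sech}^2(v^\top x)xx^\top],\qquad \mu(r)=\mathbb E[g\tanh(rg)].$$
The function $\mu$ is increasing and concave on $[0,\infty)$, with $\mu(r)\asymp\min\{1,r\}$. Moreover, $\|m(v)\|=\mu(\|v\|)$ and $H(v)\succeq\mu'(\|v\|)I$.

## 2 RELATED WORKS

**Training of Mixture-of-Experts.** Jordan and Xu (1995) analyze the local rate of EM. Fruytier et al. (2025) identify EM with mirror descent and derive conditions for local linear convergence. Makkuva et al. (2019) recover the experts by tensor decomposition and then run EM on the router alone. Makkuva et al. (2020) design separate losses for the two parts. Chen et al. (2022) and Kawata et al. (2025) study gradient training on clustered data. Closest to our question, Candocia et al. (2026) prove global convergence of over-parameterized gradient EM with many linear experts. Their inputs form well-separated Gaussian clusters, which induce the gate and supply a warm start for the experts. In our setting the inputs alone carry no information about the router.

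**Global Analysis of EM.** Balakrishnan et al. (2017) introduce the comparison of population and sample EM. Kwon et al. (2019) prove global convergence for two symmetric regressions, with fresh samples at each step, and Kwon et al. (2021) sharpen the statistical rates. Xu et al. (2018) and Luo and Hashemi (2024) allow unknown mixing weights that do not depend on the input. Jin et al. (2016) construct spurious maxima for three or more Gaussians. In terms of technique, we bound the width of the set of starting points that linger near a saddle, as in Jin et al. (2017), using the classical invariant cone argument. Our low-SNR expansions are in the spirit of Katsevich and Bandeira (2023).

## 3 PRELIMINARY AND SET-UP

**Student model.** The parameter is $\theta=(a,w,v)\in\mathbb R^{3d}$, with $d\ge2$. Given $x$, the router draws $z\in\{\pm1\}$ from the softmax with logits $\pm v^\top x$, and the selected expert produces the label:
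$$\mathbb P(z\mid x)=\tfrac12\big(1+z\tanh(v^\top x)\big),\qquad y=(a+zw)^\top x+\xi,\qquad \xi\sim\mathcal N(0,1).$$
The two experts $a\pm w$ are arbitrary. Any known noise variance reduces to one by rescaling. Since $(a,-w,-v)$ describes the same model, $\operatorname{dist}(\theta,\theta')$ denotes the distance up to this relabeling.

**Data and Teacher Model.** The input is $x\sim\mathcal N(0,I_d)$, and $y$ is drawn from the model with parameter $\theta^\star$, where $w^\star\neq0$. We set
$$\beta=\|w^\star\|,\qquad \rho=\|v^\star\|,\qquad e=w^\star/\beta.$$
We abbreviate $A=v^\top x$ and $B=w^\top x$, and define $A^\star,B^\star$ likewise. With $U=A+(y-a^\top x)B$, the population log-likelihood is, up to a constant,
$$\mathcal L(\theta)=\mathbb E\big[\log\cosh U-\log\cosh A-\tfrac12(y-a^\top x)^2-\tfrac12B^2\big].$$

**The EM algorithm.** The posterior mean of $z$ is $s=\tanh U$. The population EM map $M(\theta)=\theta^+$ is defined by
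$$\begin{gathered}\mathbb E[xx^\top]a^++\mathbb E[sxx^\top]w^+=\mathbb E[yx],\qquad \mathbb E[sxx^\top]a^++\mathbb E[xx^\top]w^+=\mathbb E[syx],\\ \mathbb E[\tanh(v^{+\top}x)x]=\mathbb E[sx].\end{gathered}\tag{1}$$
These equations characterize the maximizer of the usual surrogate, which lies below $\mathcal L$ and touches it at $\theta$. Because $|s|<1$, the surrogate is strictly concave and attains its maximum, and $M$ is smooth. The sample map $\widehat M$ replaces expectations by averages over $n$ samples. The same samples are used at every step.

**Initialization.** We start from a uniform router and split the least-squares fit $a_0$ in a random direction:
$$\theta_0=(a_0,\;r_0u,\;0),\qquad r_0\in[\beta/8,\beta/3].\tag{2}$$
Here $u$ is uniform on the unit sphere, independently of the data and of $r_0$. A valid $r_0$ can be estimated from the least-squares residual, whose population mean square is $1+\beta^2$.

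## 4 MAIN RESULT: GLOBAL CONVERGENCE OF JOINT EM

The initial correlation of $w_0$ with the teacher is only of order $d^{-1/2}$. The theorem below states that this is enough when the experts are strong relative to the router.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds whenever $\beta\ge C_0(\rho+\rho^3)$. Let EM start from (2), and let $\delta\in(0,1/2)$. Then, for some $K$ that depends only on $\beta$, $\rho$ and $e^\top v^\star$:*

- *(Population) With probability one, $\operatorname{dist}(M^t(\theta_0),\theta^\star)\to0$.*
- *(Finite sample) If $n\ge Kd^2\log^2(n/\delta)$, then with probability at least $1-\delta$,*
$$\operatorname{dist}(\widehat M^t(\theta_0),\theta^\star)\le K\sqrt{d\log(n/\delta)/n}\qquad\text{for all }t\ge K\log(n/\delta).$$
- *(Symmetric experts) If $a^\star=0$ and $a$ is held at zero, the same bound holds once $n\ge Kd\log^3(n/\delta)$.*

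Two features of the theorem deserve comment.

**The condition is relative.** The SNR need not be large. For $\rho\le1$ it suffices that $\beta\ge2C_0\rho$. Section 5 shows that this linear relation is necessary.

**The algorithm is unmodified.** Router and experts are updated together from the first step, with no spectral initialization, projection or resampling.

### 4.1 Experts First: A Proof Sketch of Theorem 1

Replacing $y$ by $y-a^{\star\top}x$ only translates the iterates, so we assume $a^\star=0$ from now on. We write $\tilde y=zy=B^\star+\tilde\xi$. The noise $\tilde\xi=z\xi$ is standard Gaussian and independent of $(x,z)$.

**A signal that does not involve the router.** Our first lemma records the structure of the EM map.

**Lemma 1.** *The subspace $\{a=0\}$ contains the population starting point and is invariant under $M$. On it, $w^+=\mathbb E[syx]$ and $m(v^+)=\mathbb E[sx]$. The Jacobian $DM$ is block diagonal there, with blocks*
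$$J_a=\mathbb E[\operatorname{sech}^2(U)\,B\,(w^{+\top}x)\,xx^\top]\quad\text{and}\quad\begin{pmatrix}J_2&J_1\\H(v^+)^{-1}J_1&H(v^+)^{-1}J_0\end{pmatrix},$$
*where $J_k=\mathbb E[y^k\operatorname{sech}^2(U)xx^\top]$. If also $v=0$, then $w^+$ does not depend on $v^\star$.*

*Proof.* The pairs $(x,y)$ and $(-x,y)$ have the same law, so $\mathbb E[yx]=0$. Replacing $(x,a)$ by $(-x,-a)$ negates $s$. Hence negating $a$ negates $a^+$ and preserves $w^+$, $v^+$ and $\mathcal L$. This gives the invariance and the block structure, and the blocks follow by differentiating (1). At $v=0$ we have $w^+=\mathbb E[\tanh(\tilde yB)\tilde yx]$, which does not involve $v^\star$. ∎

Under a uniform student router, the experts thus see an ordinary mixed regression, whatever the teacher's router is. This is the counterpart of the router-free term that drives the experts in Liao and Kyrillidis (2025). We use the following known result about it.

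**Lemma 2** (Kwon et al., 2019, Section 3). *For every $\beta>0$, the iteration $w\mapsto\mathbb E[\tanh(\tilde y\,w^\top x)\tilde yx]$ converges to $w^\star$ from every $w$ with $e^\top w>0$.*

**Amplifying the initial alignment.** The router leaves zero after one step. Its feedback and the sampling error are both hard to compare with the initial alignment $e^\top w_0$. We therefore compare neighboring trajectories. In a band around $\{e^\top w=0\}$, we show that $DM$ expands the coordinate $e^\top w$ faster than any other. The starting points that stay in the band for $t$ steps then form an exponentially thin set. This argument tolerates small perturbations of $DM$, so it also applies to $\widehat M$.

**The router follows.** It remains to show that the router cannot divert the experts outside the band. For bounded $\beta$, the router stays small. For large $\beta$, its norm never exceeds $2\rho+1$, and it moves the experts by only $O(1+\rho)$. Once the experts are that close to $w^\star$, the joint map is a contraction. The complete proof is in Appendix A.

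## 5 ROLE REVERSAL

By Lemmas 1 and 2, population EM learns the experts of every teacher if the router is frozen at zero. We now show that updating the router can destroy this property. At low SNR the likelihood mainly rewards fitting the conditional mean $B^\star\tanh A^\star$. Near the origin the student's conditional mean is about $(w^\top x)(v^\top x)$, which does not distinguish $w$ from $v$.

### 5.1 Failure from Random Initialization

**Theorem 2.** *Let $v^\star\perp w^\star$, and let population EM start from (2). Say that the roles reverse if $|e^\top v_t|>|v^{\star\top}v_t|/\rho$ for all large $t$. In that case $\operatorname{dist}(\theta_t,\theta^\star)\ge\rho/\sqrt2$ for all large $t$.*

- *(Every dimension) If $\beta\le c\min\{1,\rho\}$, the roles reverse with positive probability.*
- *(Half of the runs) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, if $\beta\log(2d)\le c_\varepsilon\min\{1,\rho\}$, the roles reverse with probability at least $\frac12-\varepsilon$.*

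For $\rho\le1$, almost sure convergence therefore holds for all teachers with given $(\beta,\rho)$ when $\beta/\rho$ is above one absolute constant. It fails for some of them when $\beta/\rho$ is below another.

*Sketch of Proof.* The origin has two unstable directions with nearly equal rates, one for each assignment of roles. The one with the larger initial alignment wins. A Hermite expansion shows that a router halfway between $e$ and $v^\star/\rho$ explains at most half of the energy of the conditional mean. The reversed solution explains more, so EM cannot cross back. The proof is in Appendix B.

### 5.2 A Spurious Local Maximum

The reversal is also visible in the landscape, where it has an explicit threshold.

**Theorem 3.** *Let $v^\star\perp w^\star$ and $\rho=\kappa\beta$, for a fixed $\kappa>0$ with $\kappa\ne\frac12$. As $\beta\to0$, $\mathcal L$ has a nondegenerate critical point with*
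$$a=a^\star,\qquad \frac w\beta\to\frac{v^\star}{\sqrt3\,\rho},\qquad \frac v\rho\to\sqrt3\,e,\qquad \frac{\mathcal L(\theta^\star)-\mathcal L(\theta)}{\beta^4}\to\frac23 .$$
*It is a saddle if $\kappa<\frac12$. It is a strict local maximum that attracts EM if $\kappa>\frac12$.*

A nondegenerate maximum survives small changes of the teacher, so the phenomenon does not rely on exact orthogonality. The proof is in Appendix C.

## 6 CONCLUSION

We studied joint EM for a softmax mixture of two linear experts. For routers of bounded norm, we determined up to a constant factor the SNR at which global convergence is guaranteed. Above it the experts lead and the router follows, while below it the two can exchange roles. Several problems remain open.

**Sharp routers.** For large $\rho$, our results leave the range $c\le\beta\le C\rho^3$ undecided.

**Sample size and constants.** We need $n=\tilde\Omega(d^2)$ for general experts, compared with $\tilde\Omega(d)$ for symmetric ones. The constants $C_0$ and $K$ come from compactness arguments and are not explicit.

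---

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Proof Outline

**Reduction to a fixed dimension.** The map $M$ commutes with orthogonal maps that fix $w^\star$ and $v^\star$. Its restriction to a subspace containing these two vectors is the EM map of that subspace. The teacher, a parameter and a tangent vector together involve at most eight vectors. Hence it suffices to prove our statements about $M$ and $DM$ for $d=8$, and constants obtained by compactness do not depend on $d$.

**The key condition.** We identify $(0,w,v)$ with $(w,v)$. The two true parameters are then $\pm\theta^\star$.

**Condition 1.** *There exist $r_-\in(0,\beta/8)$, $r_+>\beta/3$, $\alpha\in(0,\beta/16)$ and $V>0$ for which the sets*
$$\mathcal D=\{r_-\le\|w\|\le r_+,\ \|v\|\le V\},\qquad\mathcal B=\mathcal D\cap\{|e^\top w|\le\alpha\},\qquad\mathcal E=\mathcal D\cap\{|e^\top w|\ge\alpha\}$$
*have the following properties.*

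- *(Confinement) $M$ maps $\mathcal B$ into the interior of $\mathcal D$.*
- *(Leading direction) Split $DM$ into blocks $D_{ij}$, where index 1 is the coordinate $e^\top w$ and index 2 collects all other coordinates of $\theta$. Use the norm given by $\|a\|^2+\|w\|^2+\max\{1,V\}^{-3}\|v\|^2$. On $\mathcal B$ we have $\|J_a\|<1$ and*
$$D_{11}-\|D_{12}\|>\max\{1,\ \|D_{21}\|+\|D_{22}\|\}.\tag{3}$$
- *(Attraction) The iterates of $M$ converge to $\pm\theta^\star$ from every point of $\mathcal E$.*

Section A.2 derives Theorem 1 from Condition 1. We then show by contradiction that Condition 1 holds when $\beta\ge C_0(\rho+\rho^3)$. If no $C_0$ worked, some sequence of teachers with a common $e$ would violate Condition 1 while satisfying
$$(\rho+\rho^3)/\beta\to0.$$
Along a subsequence, $\beta$ has a limit in $[0,\infty]$. Sections A.3 to A.5 show that Condition 1 eventually holds, whether this limit is finite and positive, zero, or infinite.

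### A.2 From Condition 1 to Theorem 1

**Stability under perturbation.** Let $\mathcal D_\eta,\mathcal B_\eta,\mathcal E_\eta$ be the products of the three sets with $\{\|a\|\le\eta\}$. For small $\eta$, inequality (3) holds on $\mathcal B_\eta$. Also, $M$ maps $\mathcal B_\eta$ into the interior of $\mathcal D_\eta$, because $a^+=0$ at $a=0$ and $\|J_a\|<1$.

By Lemma 7, each of $\pm\theta^\star$ is the center of a ball, in a suitable norm, on which $M$ contracts by a factor $q<1$. The basin of $\pm\theta^\star$ is therefore open, and it contains $\mathcal E_\eta$ for small $\eta$. By compactness, $M^{T_0}$ maps $\mathcal E_\eta$ into the interiors of the two balls for some $T_0$.

All these properties have positive margins. Hence there are a bounded ball $\mathcal K$ and constants $\varepsilon_0>0$, $\lambda>1$ such that every map $\widetilde M$ within $\varepsilon_0$ of $M$ in $C^1(\mathcal K)$ satisfies:

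1. $\widetilde M(\mathcal B_\eta)\subset\mathcal D_\eta$.
2. On $\mathcal B_\eta$, $D\widetilde M$ obeys (3), with left side at least $\lambda$.
3. $\widetilde M^{T_0}$ maps $\mathcal E_\eta$ into the two balls, and $\widetilde M$ maps each ball into itself.

The third property and the contraction of $M$ give
$$\operatorname{dist}(\widetilde M^{T_0+t}(\theta),\theta^\star)\le K\Big(q^t+\sup_{\mathcal K}\|\widetilde M-M\|\Big)\qquad\text{for }\theta\in\mathcal E_\eta.\tag{4}$$

**Leaving the band.** Fix such a map $\widetilde M$, the radius $r_0$, and $a_0$ with $\|a_0\|\le\eta$. Write $u=e\sin\varphi+u'\cos\varphi$, with a unit vector $u'\perp e$, and condition on $u'$. The angle $\varphi\in[-\frac\pi2,\frac\pi2]$ has density at most $\sqrt d$.

Let $\theta_t(\varphi)$ be the iterates of $\widetilde M$, and put $g_t(\varphi)=e^\top w_t(\varphi)$. Let $I_t$ be the set of angles for which $\theta_0,\dots,\theta_t\in\mathcal B_\eta$. We claim that $I_t$ is an interval on which $g_t'\ge\lambda^tr_0/2$, and on which the other coordinates of $\theta_t'$ have norm at most $g_t'$.

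For $t=0$ this holds because $|\sin\varphi|\le\alpha/r_0\le\frac12$ on $I_0$. Suppose it holds for $t$. Then (3) gives both derivative bounds for $t+1$ on all of $I_t$. Since $\theta_{t+1}\in\mathcal D_\eta$ there, we have $I_{t+1}=\{\varphi\in I_t:|g_{t+1}|\le\alpha\}$. This is an interval because $g_{t+1}$ is increasing.

It follows that $I_t$ has length at most $4\alpha/(r_0\lambda^t)\le2\lambda^{-t}$. The first iterate outside $\mathcal B_\eta$ lies in $\mathcal E_\eta$. Therefore
$$\mathbb P(\text{none of }\theta_0,\dots,\theta_t\text{ lies in }\mathcal E_\eta)\le2\sqrt d\,\lambda^{-t}.\tag{5}$$

**Conclusion.** Taking $\widetilde M=M$ in (4) and (5) proves the population statement. For the sample statement, condition on the event of Lemma 9 and take $\widetilde M=\widehat M$. The least-squares fit is the first component of $\widehat M(0)$, so $\|a_0\|\le\eta$ if we choose $\varepsilon_0\le\eta$. The direction $u$ is independent of the data, so (4) and (5) give the claim. For symmetric experts, run the same argument inside $\{a=0\}$. ∎

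### A.3 Establishing Condition 1: Moderate SNR

Suppose that $\beta$ has a finite positive limit. Then $\rho\to0$, and $M$ converges in $C^1$ on bounded sets to the map of a teacher with $v^\star=0$.

It suffices to verify Condition 1 for this limiting teacher. Indeed, the first two properties are strict inequalities on a compact set. For the third, nearby maps also carry $\mathcal E$ into the contraction balls of the limit. They contract there, and the balls contain their own true parameters.

So let $v^\star=0$, and put $\sigma^2=1+\beta^2$. Consider $v=0$ and $w=bu$, with a unit vector $u\perp e$. The variable $t=u^\top x$ is independent of $\tilde y\sim\mathcal N(0,\sigma^2)$. Let $S=\operatorname{sech}^2(b\tilde yt)$. Since $y$ is symmetric given $x$, we have $v^+=0$ and $J_1=0$. Also $H(0)=I$ and $\|J_0\|<1$.

**The expert block.** By symmetry, $w^+=f(b)u$ with $f(b)=\mathbb E[\tilde yt\tanh(b\tilde yt)]$. The matrix $J_2$ is diagonal in an orthonormal basis containing $u$ and $e$. Its entries are
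$$\lambda_u=\mathbb E[\tilde y^2t^2S]=f'(b),\qquad\lambda_e=\mathbb E[\tilde y^2(e^\top x)^2S],\qquad\lambda_\perp=\mathbb E[\tilde y^2S].$$
Stein's lemma gives
$$\mathbb E[\tilde y^2S\mid\tilde y]=b^{-1}\,\mathbb E[\tilde yt\tanh(b\tilde yt)\mid\tilde y].\tag{6}$$
Thus $f=b\lambda_\perp$. Since $\lambda_\perp$ decreases strictly in $b$, we get $0<\lambda_u<\lambda_\perp$.

Next, $\mathbb E[(e^\top x)^2\mid\tilde y]=1+\beta^2(\tilde y^2-\sigma^2)/\sigma^4$. Both this function and (6) increase strictly in $|\tilde y|$. Chebyshev's association inequality yields $\lambda_e>\lambda_\perp$.

Using $\operatorname{sech}^2r\ge\exp(-r^2)$, and then Jensen's inequality under the law weighted by $\tilde y^2$, we obtain
$$\lambda_\perp\ge\mathbb E[\tilde y^2(1+2b^2\tilde y^2)^{-1/2}]\ge\sigma^2(1+6b^2\sigma^2)^{-1/2}.$$
At $b=\beta/3$ this exceeds one, because $\sigma^4-1=\beta^2(\sigma^2+1)$. As $\lambda_\perp\to0$ for $b\to\infty$, the equation $\lambda_\perp=1$ has a unique root $b_0>\beta/3$.

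Take $r_-=\beta/10$, and take $r_+>b_0$ so close to $b_0$ that $\lambda_e>1$ on $[r_-,r_+]$. The increasing function $f$ satisfies $f(r_-)>r_-$ and $f(r_+)<r_+$. So it maps this interval into its interior.

**The center block.** Here $J_a=bf(b)\,\mathbb E[t^2Sxx^\top]$ is diagonal in the same basis. Since $S$ decreases in $|\tilde y|$, we have $\mathbb E[t^2(e^\top x)^2S]\le\mathbb E[t^2S]$. Bounding the density of $\tilde y$ by its maximum gives $\mathbb E[S\mid t]\le2/(\sqrt{2\pi}\,\sigma b|t|)$. Finally, $f\le\mathbb E|\tilde yt|=2\sigma/\pi$ and $\mathbb E|t|\le\mathbb E|t|^3=2\sqrt{2/\pi}$. Altogether,
$$\|J_a\|\le\frac{2\sigma}\pi\cdot\frac2{\sqrt{2\pi}\,\sigma}\cdot2\sqrt{\frac2\pi}=\frac8{\pi^2}<1.$$

**Choice of $\alpha$ and $V$.** By continuity, for small $\alpha$ and $V\le1$, the leading direction property holds on $\mathcal B$. So do $r_-<\|w^+\|<r_+$ and $\|\partial_vv^+\|<1$. Since $v^+=0$ whenever $v=0$, confinement follows. By Lemma 2, the compact set $\mathcal E\cap\{v=0\}$ lies in the open basin of $\pm\theta^\star$. Decreasing $V$ gives attraction. ∎

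### A.4 Establishing Condition 1: Low SNR

Use the variables $(\omega,\nu)=(w,v)/\beta$. If $\beta\to0$ and $v^\star/\beta\to\nu^\star$, then Lemma 8 gives, on bounded sets,
$$\beta^{-4}\big(\mathcal L(\theta^\star)-\mathcal L\big)\to P\ \text{ in }C^2,\qquad\beta^{-2}(M-\mathrm{id})\to-\nabla P\ \text{ in }C^1,\tag{7}$$
where
$$P=\tfrac14\big(3\|\omega\|^4-2\|\omega\|^2-4(e^\top\omega)^2+3\big)+\tfrac12\mathbb E\big[(\omega^\top x\;\nu^\top x-e^\top x\;\nu^{\star\top}x)^2\big].$$
In the present case $\nu^\star=0$, and the last term equals $\frac12\|\omega\|^2\|\nu\|^2+(\omega^\top\nu)^2$. Take $r_-=0.1\beta$ and $r_+=0.7\beta$. Let $\alpha/\beta$, and then $V/\beta$, be small constants.

**Leading direction.** Let $\nu=0$, $\omega\perp e$ and $\|\omega\|=r\in[0.1,0.7]$. The matrix $-\nabla^2P$ has eigenvalue $3-3r^2>1.5$ along $e$. Its other eigenvalues are $1-3r^2$, $1-9r^2$, $-r^2$ and $-3r^2$, each smaller by at least $2$. Since $J_a=O(\beta^2)$, inequality (3) follows from (7).

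**Confinement.** At the same points, the radial component of $-\nabla_\omega P$ is $r-3r^3$. This is positive at $0.1$ and negative at $0.7$. Also $-\nu^\top\nabla_\nu P\le-\|\omega\|^2\|\nu\|^2$ everywhere. Thus $-\nabla P$ points strictly into $\mathcal D$ on $\mathcal B\cap\partial\mathcal D$. The steps have size $O(\beta^2)$, so confinement follows.

**Attraction.** Consider the flow of $-\nabla P$ from $\nu=0$ and $e^\top\omega>0$. It keeps $\nu=0$, and keeps $\|\omega\|$ bounded away from zero and infinity. The tangent of the angle between $\omega$ and $e$ decays at rate $2$. Hence the flow converges to the critical point $(e,0)$, where $\nabla^2P\succeq I$.

For small $V/\beta$, the flow therefore carries $\mathcal E$ into small balls around $(\pm e,0)$ in a fixed time. By (7) and Grönwall's inequality, EM follows the flow for this time with error $o(1)$. On balls three times larger, $M$ has Lipschitz constant at most $1-\beta^2/4$. Its fixed points $\pm\theta^\star/\beta$ tend to the centers. This proves attraction. ∎

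### A.5 Establishing Condition 1: High SNR

Suppose that $\beta\to\infty$. Put $V=2\rho+1$, so that $V^3=o(\beta)$. We work on
$$\mathcal R=\{\beta/10\le\|w\|\le2\beta,\ \|v\|\le V\}.$$
Write $\omega=w/\beta$, $\bar\omega=\omega/\|\omega\|$ and $\sin\varphi=e^\top\bar\omega$. Note that $zU=zA+\tilde yB$. Below, $G$ denotes a polynomial in $(x,\tilde\xi)$ with bounded degree and bounded coefficients.

**Lemma 3.** *On $\mathcal R$ we have $\mathbb E[|G|\operatorname{sech}U]\le C/\beta$.*

*Proof.* Bound the routing probabilities by one and fix $z$. The quadratic form $B^\star B$ has an eigenvalue $k$ with $|k|\ge\beta\|w\|/2\ge\beta^2/20$. Let $t$ be the coordinate of $x$ along its eigenvector. Given the other variables, $zU=kt^2+k_1t+k_0$. Uniformly in $k_0$ and $k_1$,
$$\int\operatorname{sech}(kt^2+k_1t+k_0)\,dt\le C|k|^{-1/2}.$$
The supremum over $t$ of $|G|\exp(-t^2/2)$ has bounded expectation, which finishes the proof. ∎

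In particular, $\|J_0\|\le C/\beta$ and $\|J_1\|\le C$ on $\mathcal R$.

**The experts follow the noiseless map.** Define
$$N(\omega)=\mathbb E\big[|e^\top x|\operatorname{sign}(\omega^\top x)x\big]=\tfrac2\pi(\varphi e+\bar\omega\cos\varphi).$$
The identity follows from Stein's lemma; this is the noiseless EM map studied by Luo and Hashemi (2024). It satisfies $2/\pi\le\|N\|\le1$. We claim that
$$\|w^+-\beta N(\omega)\|\le CV\qquad\text{on }\mathcal R.\tag{8}$$
Setting $v=0$ changes $w^+$ by at most $CV$, by the bound on $J_1$. At $v=0$ we have $w^+=\mathbb E[|\tilde y|\tanh(|\tilde y|B)x]$. Replacing $\tanh$ by the sign costs at most $C$, by Lemma 3 and $1-\tanh|r|\le\operatorname{sech}^2r$. Replacing $|\tilde y|$ by $|B^\star|$ costs at most one. This proves (8).

**The router stays bounded.** At $v=0$ we have $\mathbb E[sx]=\mathbb E[\tanh(A^\star)\tanh(\tilde yB)x]$. Its norm is at most $\sup_{\|h\|=1}\mathbb E[|h^\top x|\tanh|A^\star|]$, which equals $\mu(\rho)$ by the rearrangement inequality. The bound on $J_0$ then gives
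$$\mu(\|v^+\|)\le\mu(\rho)+CV/\beta\qquad\text{on }\mathcal R.$$
On the other hand, $\mu'(V)\ge cV^{-3}$, so $\mu(V)-\mu(\rho)\ge cV^{-2}$. Since $V^3=o(\beta)$, we get $\|v^+\|<V$. Together with (8), this shows that $\mathcal R$ is invariant.

We also have $\|H(v^+)^{-1}\|\le CV^3$ and $\|J_1\|^2\le\|J_0\|\|J_2\|$. In the norm of Condition 1, this gives
$$\|\partial_vv^+\|\le CV^3/\beta,\qquad\|\partial_wv^+\|+\|\partial_vw^+\|\le C\big(V^3\|J_2\|/\beta\big)^{1/2}.\tag{9}$$

**The Jacobian in the band.** For a Gaussian variable $Y$, let $\mathbb E[F\delta(Y)]$ denote $\mathbb E[F\mid Y=0]$ times the density of $Y$ at zero.

**Lemma 4.** *Let $(X,Y)$ be the pair $(\tilde y/\beta,\ \omega^\top x)$, in either order. Uniformly on $\mathcal R\cap\{|\varphi|\le\pi/4\}$,*
$$\beta^2\,\mathbb E[XG\operatorname{sech}^2U]=2\,\mathbb E[\operatorname{sign}(X)\,G\,\delta(Y)]+o(1).$$

*Proof.* We have $zU=zA+\beta^2XY$. By Lemma 3, the event $|X|\le\beta^{-5/4}$ contributes $O(\beta^{-1/4})$ to the left side. It contributes $o(1)$ to the right side. We discard it.

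Choose a unit vector in $\operatorname{span}(e,\omega)$ along which $X$ is constant. Let $t$ be the corresponding coordinate, and condition on the other Gaussian variables. Then $Y=k_0(t-t_0)$ with $|k_0|\ge c$. Let $Q$ denote a bound, changing between lines, that is polynomial in the norm of the conditioned variables.

For fixed $z$, the function $zU$ is affine in $t$ with slope
$$k=\beta^2Xk_0+O(V)=\beta^2Xk_0(1+o(1)),\qquad|k|\ge c\beta^{3/4}.$$
Its zero is within $VQ/|k|$ of $t_0$. The weight $W_z(t)=\mathbb P(z\mid x)\,G\exp(-t^2/2)/\sqrt{2\pi}$ is $VQ$-Lipschitz. Hence
$$\int W_z(t)\operatorname{sech}^2U\,dt=\frac2{|k|}\Big(W_z(t_0)+O(V^2\beta^{-3/4}Q)\Big).$$
Multiply by $\beta^2X$, sum over $z$, and take the expectation. The routing probabilities sum to one and $V^2\beta^{-3/4}\to0$, so the claim follows. ∎

Apply Lemma 4 in both orders and use (8). This gives
$$J_2=2\mathbb E\big[|e^\top x|\,xx^\top\delta(\omega^\top x)\big]+o(1),\qquad J_a=2\mathbb E\big[\operatorname{sign}(\omega^\top x)\,(N(\omega)^\top x)\,xx^\top\delta(e^\top x)\big]+o(1).$$
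The two limits are continuous in $\omega$. At $\varphi=0$ they equal
$$\frac2{\pi\|\omega\|}\big(I-\bar\omega\bar\omega^\top+ee^\top\big)\qquad\text{and}\qquad\frac4{\pi^2}\big(I-ee^\top+\bar\omega\bar\omega^\top\big).$$

Take $r_-=0.1\beta$ and $r_+=0.7\beta$, and let $\alpha/\beta$ be a small constant. The first matrix has eigenvalue $4/(\pi\|\omega\|)>1.8$ along $e$, which is at least twice any other. The second has norm $8/\pi^2$. With (9), this proves the leading direction property. Confinement follows from (8) and $\|v^+\|<V$, because $\|N\|=2/\pi\in(0.1,0.7)$ at $\varphi=0$.

**Attraction.** By relabeling, assume $e^\top w\ge\alpha$. The map $N$ replaces $\tan\varphi$ by $\tan\varphi+\varphi/\cos^2\varphi\ge2\tan\varphi$. It also satisfies $\|N(\omega)-e\|\le C\|\omega-e\|^2$. By (8), after a bounded number of steps $\omega$ is within a small constant of $e$.

From then on, $\Delta=w-w^\star$ obeys $\|\Delta^+\|\le\|\Delta\|/2+C_1V$, where $C_1$ is the constant in (8). So the iterates enter the convex invariant set $\{\|\Delta\|\le4C_1V,\ \|v\|\le V\}$, which contains $\theta^\star$.

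Since $\tilde y^2=\tilde yB+\tilde y(\tilde\xi-\Delta^\top x)$, we have
$$\tilde y^2\le2|U|+2|A|+(\tilde\xi-\Delta^\top x)^2.$$
Lemma 3 and $|U|\operatorname{sech}U\le1$ now give $\|J_2\|\le CV^2/\beta$ on this set. By (9), $M$ is a contraction there, and the iterates converge to $\theta^\star$. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Choose coordinates with $v^\star=\rho e_1$ and $w^\star=\beta e_2$. Define
$$f^\star=\beta x_2\tanh(\rho x_1),\qquad\gamma=\beta\mu(\rho),\qquad\eta=\beta/\mu(\rho),\qquad\ell(w,v)=\mathcal L(0,w,v)-\mathcal L(0).$$
Note that $\eta\asymp\beta/\min\{1,\rho\}$ and $\beta^2=\eta\gamma$. Below, $o(1)$ refers to $\eta\to0$, which forces $\beta,\gamma\to0$.

### B.1 A Barrier Between the Two Roles

**Lemma 5.** *If $\eta\le c$, then $\ell(w,v)<0.4\gamma^2$ whenever $|v_1|=|v_2|$.*

*Proof.* Let $F=\|f^\star\|_{L^2}^2$. Since $\mathbb E[f^\star x_1x_2]=\gamma$, we have $F\ge\gamma^2$.

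For an upper bound, let $\tau=\tanh(\rho|g|)$ with $g$ standard Gaussian. Both $\tau$ and $|g|/\tau$ increase in $|g|$. The association inequality, under the law weighted by $\tau$ and then under the original law, gives
$$\mathbb E[\tau^2]\,\mathbb E|g|\le\mathbb E[\tau]\,\mu(\rho),\qquad\mathbb E[\tau]\,\mathbb E|g|\le\mu(\rho).$$
Hence $F\le\frac\pi2\gamma^2$.

**Half of the mean is unexplained.** Let $Y=f^\star-B\tanh A$. We claim that $\|Y\|_{L^2}^2\ge F/2$. This is clear if $v=0$. Otherwise let $\bar v=v/\|v\|$, and let $\Pi$ be the projection onto functions that are affine in $x$ given $\bar v^\top x$. The range of $\Pi$ contains $B\tanh A$.

Identify the normalized Hermite polynomial of multi-index $j$ with the monomial $X^j/\sqrt{j!}$. This identification commutes with rotations. Under it, $\Pi$ keeps the terms of degree at most one in the directions orthogonal to $\bar v$. For a homogeneous polynomial $h$ of degree $k+1$, we therefore have
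$$\|\Pi h\|_{L^2}^2=(k+1)!\,h(\bar v)^2+k!\big(\|\nabla h(\bar v)\|^2-(k+1)^2h(\bar v)^2\big).$$
The Hermite components of $f^\star$ are multiples of the unit vectors $h_k=X_1^kX_2/\sqrt{k!}$, with $k\ge1$. Put $q=\bar v_1^2=\bar v_2^2\le\frac12$. Then
$$\|\Pi h_k\|_{L^2}^2=q^k\big(k^2+1-k(k+1)q\big)\le2^{-k}\Big(1+\tbinom k2\Big)\le\tfrac12,$$
because the polynomial in $q$ increases on $[0,\frac12]$. Since $\Pi$ preserves degrees, $\|\Pi f^\star\|_{L^2}^2\le F/2$. This proves the claim.

**From the mean to the likelihood.** Let $\mathrm{KL}(\theta)=\mathcal L(\theta^\star)-\mathcal L(\theta)$. Given $x$, the divergence of the true law of $y$ from $\mathcal N(0,1)$ equals $f^{\star2}/2$ plus its divergence from $\mathcal N(f^\star,1)$.

The latter is at most $\log(1+\chi^2)=\log\mathbb E\exp(ZZ')$, where $Z,Z'$ are independent copies of $zB^\star-f^\star$ given $x$. Hoeffding's lemma bounds this by $8B^{\star4}$. Thus
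$$\mathrm{KL}(0)\le F/2+24\eta^2\gamma^2.$$

We may assume $\ell\ge0$, so $\mathrm{KL}(\theta)\le\mathrm{KL}(0)=o(1)$. Under $\theta$, the mean of $\cos y$ is $\exp(-(1+\|w\|^2)/2)$, and under $\theta^\star$ it is $\exp(-(1+\beta^2)/2)$. Pinsker's inequality therefore forces $\|w\|=o(1)$.

Under $\theta$ and given $x$, the label is sub-Gaussian with mean $B\tanh A$ and variance proxy $1+B^2$. The Donsker–Varadhan inequality with linear test functions gives
$$2\,\mathrm{KL}(\theta)\ge\mathbb E\Big[\frac{Y^2}{1+B^2}\Big]\ge\|Y\|_{L^2}^2-C\|w\|^2\|Y\|_{L^4}^2.$$
Both the $L^2$ and $L^4$ norms of $B\tanh A$ are of order $\|w\|\min\{1,\|v\|\}$, and similarly for $f^\star$. Hence $\|Y\|_{L^4}\le C(\sqrt F+\|Y\|_{L^2})\le C\|Y\|_{L^2}$. It follows that $\mathrm{KL}(\theta)\ge(1-o(1))F/4$, and so
$$\ell=\mathrm{KL}(0)-\mathrm{KL}(\theta)\le(\pi/8+o(1))\gamma^2<0.4\gamma^2.\qquad∎$$

The EM surrogate is concave, so $\mathcal L\ge\mathcal L(\theta)$ on the whole segment from $\theta$ to $\theta^+$. This is the standard capture property of such algorithms (see Jacobson and Fessler, 2007). By Lemma 5, the open set
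$$\mathcal T=\{\ell>0.4\gamma^2,\ |v_2|>|v_1|\}$$
is therefore invariant. It remains to show that EM enters $\mathcal T$.

### B.2 The Limiting Flow

Use the variable $\vartheta=(\omega,\nu)=(w,v)/\sqrt\gamma$. We have $\mathbb E[ABf^\star]=\gamma(w_1v_2+w_2v_1)$. Lemma 8 then gives $\gamma^{-2}\ell\to\Phi$ and $\gamma^{-1}(M-\mathrm{id})\to\nabla\Phi$, uniformly on bounded sets, where
$$\Phi=\omega_1\nu_2+\omega_2\nu_1-\tfrac12\|\omega\|^2\|\nu\|^2-(\omega^\top\nu)^2-\tfrac34\|\omega\|^4.$$
For $\omega,\nu\in\operatorname{span}(e_1,e_2)$, define
$$p=\frac{(\omega_1+\omega_2,\ \omega_1-\omega_2)}{\sqrt2},\qquad q=\frac{(\nu_2+\nu_1,\ \nu_2-\nu_1)}{\sqrt2},\qquad\zeta=\omega^\top\nu=p_1q_1-p_2q_2.$$
Let $\mathcal O$ be the set where $p_1,p_2,q_1,q_2>0$, $|\zeta|<\frac12$ and $\Phi>0$. On $\mathcal O$ we have $\nu_2^2-\nu_1^2=2q_1q_2>0$.

**Lemma 6.** *The flow of $\nabla\Phi$ preserves $\mathcal O$, and $\Phi\to\frac12$ along every trajectory in $\mathcal O$.*

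*Proof.* With $k_1=1-2\zeta$ and $k_2=1+2\zeta$, the flow is
$$\dot p_i=k_iq_i-(\|q\|^2+3\|p\|^2)p_i,\qquad\dot q_i=k_ip_i-\|p\|^2q_i.\tag{10}$$
Hence $\dot\zeta=k_1(p_1^2+q_1^2)-k_2(p_2^2+q_2^2)-(\|q\|^2+4\|p\|^2)\zeta$, which points inward at $\zeta=\pm\frac12$. So $k_1,k_2>0$ at all times, and the four coordinates stay positive. Since $\Phi$ increases, $\mathcal O$ is preserved.

Let $\Lambda>1$ exceed the initial values of $p_1/p_2$, $q_1/q_2$ and their reciprocals. We claim that it does so forever. Suppose that $p_1/p_2$ reaches $\Lambda$ first; the other cases are symmetric. At that time $\zeta=p_2(\Lambda q_1-q_2)\ge0$, and
$$\dot p_1-\Lambda\dot p_2=k_1q_1-\Lambda k_2q_2.$$
If $\zeta>0$, this is negative because $k_1<k_2$ and $q_1\le\Lambda q_2$. If $\zeta=0$, it is negative because $q_2=\Lambda q_1$. Both contradict the first hitting.

The bound $\Phi\le\|p\|\|q\|-\frac12\|p\|^2\|q\|^2-\frac34\|p\|^4$ shows that $\Phi\le\frac12$ and that $\|p\|$ is bounded. It also shows that $\|p\|\|q\|$ is bounded above and away from zero. By (10),
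$$\frac d{dt}\big(\|q\|^2-\|p\|^2\big)=6\|p\|^4.$$
Thus $\|q\|^2=O(1+t)$. Moreover $\|q\|\to\infty$, since otherwise $\|q\|$ would be bounded and this derivative would be bounded away from zero.

Since $\int\|\nabla\Phi\|^2dt<\infty$ and $\int\|q\|^{-2}dt=\infty$, there are times tending to infinity along which $\|q\|\|\nabla\Phi\|\to0$. Pass to a subsequence on which $k_1,k_2$ converge, $\|q\|p\to\tilde p$ and $q/\|q\|\to\tilde q$. Then (10) gives
$$\tilde p_i=k_i\tilde q_i,\qquad k_i\tilde p_i=\|\tilde p\|^2\tilde q_i.$$
Both $\tilde q_i$ are positive by the bound on the ratios, so $k_1^2=k_2^2$. Hence $k_1=k_2=1$ and $\tilde p=\tilde q$, which gives $\Phi\to\frac12$. ∎

### B.3 Leaving the Origin

We prove the second statement of Theorem 2 along an arbitrary sequence with $\eta\log(2d)\to0$. Split $\vartheta=\vartheta_\parallel+\vartheta_\perp$ according to the first two coordinates of $\mathbb R^d$ and the rest.

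The law of $(x,y)$ is unchanged when either group of coordinates of $x$ is negated. So both $\{\vartheta_\parallel=0\}$ and $\{\vartheta_\perp=0\}$ are invariant. By Lemma 8, for $\|\vartheta\|\le1$ we have $DM=I+\gamma\nabla^2\Phi(0)+\gamma\,O(\eta+\|\vartheta\|^2)$. The mean value theorem, applied from these two subspaces, gives
$$\|\vartheta_\parallel^+-(I+\gamma\nabla^2\Phi(0))\vartheta_\parallel\|\le C\gamma(\eta+\|\vartheta\|^2)\|\vartheta_\parallel\|,\qquad\|\vartheta_\perp^+\|\le\big(1+C\gamma(\eta+\|\vartheta\|^2)\big)\|\vartheta_\perp\|.$$

On the parallel part, $\nabla^2\Phi(0)$ has eigenvalues $\pm1$. The eigenspace of $+1$ is $\{\omega_1=\nu_2,\ \omega_2=\nu_1\}$. Let $g_t$ and $h_t$ be the components of the $t$-th iterate in the eigenspaces of $+1$ and $-1$.

Initially $\|h_0\|=\|g_0\|$ and $\|\vartheta_0\|\le\sqrt\eta/3$. With probability $1-o(1)$ we have $|u_1|\ge\sqrt{\eta/d}$, and then $\|g_0\|\ge c\eta/\sqrt d$. Fix a small constant $r>0$, and let $T$ be the first time at which $\|g_T\|\ge r$.

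As long as $t<T$, $\|h_t\|\le\|g_t\|$ and $\|\vartheta_{t,\perp}\|\le\sqrt\eta$, we have, with $\epsilon_t=C(\eta+\|g_t\|^2)$,
$$\|g_{t+1}-(1+\gamma)g_t\|\le\gamma\epsilon_t\|g_t\|,\qquad\|h_{t+1}\|\le(1-\gamma)\|h_t\|+\gamma\epsilon_t\|g_t\|.$$
So $\|g_t\|$ grows by a factor between $1+\gamma/2$ and $1+2\gamma$ at each step. Over these times,
$$\gamma\sum_t\epsilon_t\le C\eta\log(d/\eta)+Cr^2=Cr^2+o(1).$$
By induction, the two provisional bounds persist up to time $T$.

The same sum bounds the total change in the direction of $g_t$, up to a constant factor. It also bounds $\|h_T\|/\|g_T\|$, up to the term $(1-\gamma)^T$. This term is $o(1)$, because $\|g_0\|\to0$ forces $\gamma T\to\infty$. Let $\psi$ be the polar angle of $(u_1,u_2)$, which is uniform. We conclude that $\vartheta_{T,\perp}=o(1)$ and
$$\vartheta_{T,\parallel}=\frac r{\sqrt2}\big((\cos\psi,\sin\psi),(\sin\psi,\cos\psi)\big)+O(r^3)+o(1).$$

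Choose $\varepsilon'>0$ so that the event $|\cos\psi|\ge|\sin\psi|+\varepsilon'$ has probability at least $\frac12-\frac\varepsilon2$. Then choose $r$ small in terms of $\varepsilon'$. On this event, up to relabeling, $\vartheta_{T,\parallel}$ lies in a fixed compact subset of $\mathcal O$.

By Lemma 6 and compactness, the flow carries that subset into $\mathcal O\cap\{\Phi>0.45\}$ in a fixed time. EM follows the flow for this time with error $o(1)$, so it enters $\mathcal T$. This proves the second statement.

For the first statement, apply the second with $d=2$ and $\varepsilon=\frac14$. Some starting direction in $\operatorname{span}(e_1,e_2)$ then reaches $\mathcal T$ in finitely many steps. The same direction does so in every dimension. Since $\mathcal T$ is open and $M$ is continuous, all nearby directions do as well. ∎

## C Proof of Theorem 3

Use the coordinates $e_1=v^\star/\rho$ and $e_2=e$, and apply (7) with $\nu^\star=\kappa e_1$. Consider the point $(\omega,\nu)=(e_1/\sqrt3,\ \sqrt3\kappa e_2)$. The first term of $P$ is stationary there and equals $\frac23$. The second term is nonnegative and vanishes. So this is a critical point of $P$.

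For a direction $(g,h)$, put $\tilde g=\sqrt3\kappa g$ and $\tilde h=h/\sqrt3$. The Hessian form is $2g_1^2-2g_2^2+\mathbb E[(x_2\,\tilde g^\top x+x_1\,\tilde h^\top x)^2]$, which equals
$$2g_1^2+(8\kappa^2-2)g_2^2+3\big(\tilde h_1+\tilde g_2/3\big)^2+(\tilde g_1+\tilde h_2)^2+\sum_{j\ge3}(\tilde g_j^2+\tilde h_j^2).$$
This form is positive definite for $\kappa>\frac12$. It is nondegenerate and indefinite for $\kappa<\frac12$. By the $C^2$ convergence in (7), $\mathcal L(0,\cdot,\cdot)$ has a nearby critical point whose Hessian has the opposite signature.

Since $\mathcal L$ is even in $a$, its gradient in $a$ and its mixed second derivatives vanish at $a=0$. Finally, $\nabla_a^2\mathcal L=-I+\mathbb E[\operatorname{sech}^2(U)B^2xx^\top]\prec0$ for small $\beta$. The attraction of EM follows from Lemma 7. ∎

## D Auxiliary Results

**Lemma 7.** *Near a critical point with $\nabla^2\mathcal L\prec0$, the map $M$ is a contraction in a suitable Euclidean norm. The true parameter is such a point.*

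*Proof.* Let $\mathcal I\succ0$ be minus the Hessian of the surrogate. At a fixed point, $DM=I+\mathcal I^{-1}\nabla^2\mathcal L$ (Dempster et al., 1977). Since the surrogate touches $\mathcal L$ from below, $\mathcal I+\nabla^2\mathcal L\succeq0$. Hence $DM$ is self-adjoint in the inner product given by $\mathcal I$, with spectrum in $[0,1)$.

At $\theta^\star$, the matrix $-\nabla^2\mathcal L$ is the covariance of the score
$$\big((y-sB)x,\ (sy-B)x,\ (s-\tanh A)x\big).$$
When $B\neq0$, the three scalar factors are linearly independent functions of $y$, as one sees by letting $y\to\pm\infty$. So this covariance is nonsingular. ∎

**Lemma 8.** *Let $\beta\le1$, $f^\star=B^\star\tanh A^\star$, $\theta=(w,v)$ and $\ell(\theta)=\mathcal L(0,w,v)-\mathcal L(0)$. For $\|\theta\|\le c$, uniformly in $v^\star$ and $d$,*
$$\ell=\mathbb E\big[ABf^\star+\tfrac12B^2B^{\star2}-\tfrac12A^2B^2-\tfrac14B^4\big]+R,\qquad M(\theta)=\theta+(I+\Xi)\nabla\ell.$$
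*Here $\|\nabla^jR\|\le C(\beta+\|\theta\|^2)\|\theta\|^{4-j}$ for $j\le2$, and $\|\nabla^j\Xi\|\le C\|\theta\|^{2-j}$ for $j\le1$.*

*Proof.* We have $\ell=\mathbb E[\log\cosh(A+yB)-\log\cosh A-B^2/2]$. Write $\log\cosh t=t^2/2-t^4/12+r(t)$, where $|r^{(j)}(t)|\le C|t|^{6-j}$.

The quadratic terms are evaluated using $\mathbb E[y\mid x]=f^\star$ and $\mathbb E[y^2\mid x]=1+B^{\star2}$. In the quartic terms, replacing $y$ by $\xi$ changes the coefficients by $O(\beta)$. This gives the first formula.

By Lemma 1, $w^+=w+\nabla_w\ell$ and $m(v^+)=m(v)+\nabla_v\ell$. Thus
$$v^+-v=\Big(\int_0^1Dm^{-1}\big(m(v)+t\nabla_v\ell\big)\,dt\Big)\nabla_v\ell.$$
The second formula follows because $m^{-1}$ is smooth and odd near zero, with $Dm^{-1}(0)=I$. ∎

**Lemma 9.** *Fix a ball $\mathcal K$ and $\varepsilon_0>0$, and let $p=d\log(n/\delta)$. Let $K$ depend on the radius of $\mathcal K$ and on $\varepsilon_0$ as well. If $n\ge Kp^2$, then with probability at least $1-\delta/2$,*
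$$\sup_{\mathcal K}\|\widehat M-M\|\le K\sqrt{p/n},\qquad\|\widehat M-M\|_{C^1(\mathcal K)}\le\varepsilon_0.$$
*For symmetric experts it suffices that $n\ge Kd\log^3(n/\delta)$.*

*Proof.* We use Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). For $k\in\{1,2\}$, consider an average of $n$ independent centered variables with Orlicz $\psi_{1/k}$-norm at most one. Its absolute value is at most $C(\sqrt{t/n}+t^k/n)$ with probability at least $1-2\exp(-t)$.

Write (1) as $\Psi(\theta,\theta^+)=0$, where $\Psi$ is the left side minus the right side, and let $\widehat\Psi$ be its sample version. Let $\theta,\theta^+$ range over bounded balls, and let $h,h'$ be unit vectors.

Each summand of $h^\top\widehat\Psi$ is bounded by a sum of products of two sub-Gaussian variables, so its $\psi_1$-norm is at most $K$. Each summand of $h^\top D\widehat\Psi\,h'$ is bounded by products of four, so its $\psi_{1/2}$-norm is at most $K$.

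The summands are Lipschitz in $(\theta,\theta^+,h,h')$ with constant $K(1+\|x\|+|y|)^6$. By Markov's inequality, the sample mean of this constant is at most $Kd^3/\delta$ with probability $1-\delta/8$. A net of mesh $(\delta/n)^4$ has log-cardinality at most $Kp$. A union bound therefore gives
$$\sup\|\widehat\Psi-\Psi\|\le K\sqrt{p/n},\qquad\sup\|D\widehat\Psi-D\Psi\|\le K\big(\sqrt{p/n}+p^2/n\big).$$

For symmetric experts, the summands of $D\widehat\Psi$ are bounded by $1+y^2$ times a product of two sub-Gaussian variables. Truncate them at $y^2\le K\log(n/\delta)$. With probability $1-\delta/8$ this affects no sample, and it changes the means by at most $1/n$. The second bound then becomes $K\log(n/\delta)\sqrt{p/n}$.

The map $\widehat\Psi(\theta,\cdot)$ is the gradient of a convex function, and $\partial_{\theta^+}\Psi\succeq K^{-1}I$ on bounded sets. So $\widehat\Psi(\theta,\cdot)$ points outward on a sphere of radius $K\sqrt{p/n}$ around $M(\theta)$. Its zero $\widehat M(\theta)$ therefore lies inside that sphere. The bound on the derivative follows from $D\widehat M=-(\partial_{\theta^+}\widehat\Psi)^{-1}\partial_\theta\widehat\Psi$. ∎
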